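\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\rb}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\title{A Short Proof of Consistency for the Group Lasso\\ and Multiple Kernel Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider least-square regression penalized by a sum of Hilbert norms. The main theorem of Bach (2008) states that, under a strict correlation condition, this estimator recovers both the predictor and its set of nonzero groups. We give a short self-contained proof, for groups of finite or infinite dimension, which allows misspecification, unbounded kernels and the whole original range of regularization parameters. It rests on one expansion of the gradient, obtained by regressing the inactive groups on finitely many active directions. The same expansion shows that the weak correlation condition is necessary: for all data-dependent regularization parameters in finite dimension, and for those of order at least $n^{-1/2}$ in infinite dimension. We show by an example that the unrestricted converse stated by Bach in infinite dimension is false.
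\end{abstract}

\section{Introduction}

Penalizing a sum of norms is a standard way of selecting groups of variables. With Euclidean norms the method is the \emph{group Lasso} \citep{yuan}; with norms of reproducing kernel Hilbert spaces it is \emph{multiple kernel learning} \citep{skm}. As for the Lasso \citep{zhao}, whether the right groups are found depends on the correlation between relevant and irrelevant variables. \citet{bach} identified the quantity that matters. His Theorems~2 and~11 state that a strict bound on it is sufficient for consistency, in finite and infinite dimension respectively, and his Theorems~3 and~12 that the corresponding weak bound is necessary.

In finite dimension, the sufficient condition has since been extended to general regularizers \citep{vaiter,fadili}. In infinite dimension, \citet{suzuki} treat the elastic net with bounded kernels, bounded noise and a well-specified model, while \citet{garrigos} study the support found by an algorithm on a fixed sample. The only argument we know for the full nonparametric statement is the original one. It builds a quadratic surrogate problem, derives a rate for it, and transfers the rate by local strong convexity, a scheme reused in later work \citep[e.g.,][]{solea}. It then obtains uniqueness from the dual problem, and computes a limit of regularized inverses with a lemma of \citet{fukumizu}.

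In this paper, all of these steps are removed. Convergence in norm comes from comparing two values of the objective. To control the inactive groups, one would like to apply the regression operator of inactive on active variables to the optimality conditions. This operator may be unbounded, so we use a \emph{fixed} operator of finite rank in its place. The computation is then the finite dimensional one, and it gives sufficiency and necessity together. Only an upper bound on the truncation error is needed (Lemmas~\ref{lem:inverse} and~\ref{lem:tail}), and in finite dimension this error is zero.

We also correct the original treatment in two places. First, Appendix~C.2 of \citet{bach} bounds a noise term of the form $\|\hat\Sigma_{X_iX_\J}(\hat\Sigma_{X_\J X_\J}+\mu_nD_n)^{-1}\hat\Sigma_{X_\J\varepsilon}\|$ by $\|\hat\Sigma_{X_i\varepsilon}\|$, although the latter can vanish without the former; our two lemmas include the missing control of the noise. Second, his Theorem~12 is false as stated. We thus prove Theorems~2, 3 and~11 of \citet{bach} in full, and Theorem~12 under a lower bound on the regularization parameter which cannot simply be dropped.

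Several ingredients are borrowed. Testing the solution restricted to the true groups is the usual witness argument \citep{zhao,bach,wainwright}. Comparing objective values is classical for Tikhonov regularization \citep{engl}, and is used in finite dimension by \citet{vaiter}. Deleting one observation from a regularized inverse is the tool of \citet{mourtada}, and deleting two to bound a covariance comes from stability theory \citep{devroye,bousquet}. Contour integrals of resolvents are common in random matrix theory \citep{bai}.

Section~\ref{sec:setting} sets up the problem and Section~\ref{sec:results} states the results. They are proved in Appendices~\ref{app:opt} and~\ref{app:proofs}; the counterexample, which these proofs do not use, is in Appendix~\ref{app:example}.

\section{Group Lasso in Hilbert Spaces}
\label{sec:setting}

Let $\F=\F_1\times\cdots\times\F_m$ be a product of separable Hilbert spaces, $X=(X_1,\dots,X_m)$ a random vector in $\F$, and $Y$ a real response. For the group Lasso, $\F_j=\rb^{p_j}$. For multiple kernel learning, $X_j$ is the image of the $j$-th input by the feature map $x\mapsto k_j(\cdot,x)$. Since an unpenalized constant will be fitted, we may assume that $\E X=0$.

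\paragraph{Notations}
Subscripts $i,j$ and sets of such indices refer to blocks. Operators carry the operator norm, unless the Hilbert-Schmidt norm $\|\cdot\|_\HS$ is indicated. The covariance operator $\Sigma=\E\,X\otimes X$ factors as
\[
\Sigma=DCD,\qquad D=\Diag(D_j),\quad D_j=\Sigma_{jj}^{1/2},
\]
where the \emph{correlation operator} $C$ is bounded, self-adjoint and nonnegative, $C_{jj}=I$, and $C_{ij}$ vanishes on $\ker D_j$ for $i\neq j$ \citep{baker}. Note that $\|D_j\|_\HS^2=\E\|X_j\|^2$.

\subsection{Assumptions}

\begin{itemize}
\item[(\textbf{A1})] $\E\|X\|^4<\infty$ and $C$ is invertible, so that $C\succcurlyeq c_0I$ for some $c_0>0$.
\item[(\textbf{A2})] $Y=\langle\f,X\rangle+\mathbf{b}+\varepsilon$, where $\E\varepsilon^2(1+\|X\|^2)<\infty$, $\E\varepsilon=0$, $\E\varepsilon X=0$ and $\E(\varepsilon^2|X)\geqslant\sigma_{\min}^2>0$. Let $\J=\{j,\ \f_j\neq0\}$. If $\F_\J$ has infinite dimension, then also $\E(\varepsilon^2|X)\leqslant\sigma_{\max}^2<\infty$.
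\item[(\textbf{A3})] $\f=D\g$ for some $\g\in\F$.
\end{itemize}

We do not require $\E(\varepsilon|X)=0$, so the model may be misspecified. These assumptions follow from the finite dimensional assumptions (A1--3) of \citet{bach}, under which $D$ is invertible. They also follow from his nonparametric assumptions (A4--7), of which we do not use the compactness of the operators $C_{ij}$.

\subsection{Estimator and Optimality Conditions}

Given i.i.d.\ observations $(x_k,y_k)$, $k=1,\dots,n$, and weights $d_j>0$, let $\hat f$ be any measurable solution of
\begin{equation}
\label{eq:problem}
\min_{f\in\F,\ b\in\rb}\ \frac1{2n}\sum_{k=1}^n\big(y_k-\langle f,x_k\rangle-b\big)^2+\frac{\mu_n}{q}\,\Omega(f)^q,
\qquad \Omega(f)=\sum_{j=1}^md_j\|f_j\|.
\end{equation}
The group Lasso has $q=1$. Multiple kernel learning has $q=2$, and in that case we assume, as does \citet{bach}, that $\J$ is not empty. The \emph{restricted problem} is problem~\eqref{eq:problem} with the constraint $f_{\J^c}=0$. We write $J(f)=\{j,\ f_j\ne0\}$.

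Let $\bar x$ and $\bar\varepsilon$ be the sample means, $S=\frac1n\sum_kx_k\otimes x_k$ and $\xi=\frac1n\sum_k\varepsilon_kx_k$. Each of $\bar x$, $\bar\varepsilon$, $\xi$ and $S-\Sigma$ is an average of centered, square integrable i.i.d.\ elements of a Hilbert space. Its expected squared norm is thus $O(1/n)$, and it is $O_p(n^{-1/2})$. Once $b$ is minimized out, the negative gradient of the loss at $f=\f+u$ is
\begin{equation}
\label{eq:gradient}
G=\xi-Su+r,\qquad r=(\langle u,\bar x\rangle-\bar\varepsilon)\,\bar x,\qquad \|r\|\leqslant O_p(n^{-1})(1+\|u\|).
\end{equation}
We also associate with $f$ the number $\lambda=\mu_n\Omega(f)^{q-1}$. The following conditions are standard (see proof in Appendix~\ref{app:opt}):

\begin{proposition}
\label{prop:opt}
A vector $f$ solves problem~\eqref{eq:problem} if and only if, for all $j$,
\begin{equation}
\label{eq:opt}
G_j=\lambda d_jf_j/\|f_j\|\ \text{ if }f_j\neq0,\qquad \|G_j\|\leqslant\lambda d_j\ \text{ if }f_j=0.
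\end{equation}
For the restricted problem, the conditions are those with $j\in\J$. If $\mu_n>0$, both problems have solutions, and if one solution of \eqref{eq:problem} satisfies $\|G_i\|<\lambda d_i$, then every solution has $f_i=0$.
\end{proposition}

\section{Consistency Results}
\label{sec:results}

For $i\in\J^c$, define
\[
\z_i=D_iC_{i\J}C_{\J\J}^{-1}\gamma,\qquad\text{where }\gamma=\Diag(d_j/\|\f_j\|)\,\g_\J .
\]
When $\Sigma$ is an invertible matrix, $\z_i=\Sigma_{i\J}\Sigma_{\J\J}^{-1}\Diag(d_j/\|\f_j\|)\f_\J$. The strict and weak conditions of \citet{bach} are
\begin{align}
\label{eq:strict}
\forall i\in\J^c,\quad&\|\z_i\|<d_i,\\
\label{eq:weak}
\forall i\in\J^c,\quad&\|\z_i\|\leqslant d_i.
\end{align}

\subsection{Sufficient and Necessary Conditions}

The main theorem, proved in Appendix~\ref{app:sufficient}, contains Theorems~2 and~11 of \citet{bach}:

\begin{theorem}
\label{theo:sufficient}
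Assume \textup{(\textbf{A1--3})} and condition~\eqref{eq:strict}. If $\mu_n\to0$ and $n^{1/2}\mu_n\to\infty$, then $\|\hat f-\f\|\to0$ in probability and $\P(J(\hat f)=\J)\to1$.
\end{theorem}

For the converse, $\mu_n\geqslant0$ may depend on the data, subject to:
\begin{itemize}
\item[(\textbf{A4})] Either $\F_\J$ has finite dimension, or $\lim_{\alpha\downarrow0}\limsup_n\P(n^{1/2}\mu_n<\alpha)=0$.
\end{itemize}
The next theorem, proved in Appendix~\ref{app:necessary}, contains Theorem~3 of \citet{bach} and replaces his Theorem~12:

\begin{theorem}
\label{theo:necessary}
Assume \textup{(\textbf{A1--4})}. If $\|\hat f-\f\|\to0$ in probability and $\P(J(\hat f)=\J)\to1$, then condition~\eqref{eq:weak} holds.
\end{theorem}

\subsection{Expansion of the Gradient}

Both theorems follow in a few lines from one proposition (see proof in Appendix~\ref{app:expansion}). It says that on an inactive group, $G_i$ is close to $\lambda\z_i$ plus an average of centered i.i.d.\ vectors.

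\begin{proposition}
\label{prop:expansion}
Assume \textup{(\textbf{A1--4})}. Let $\tilde f=\f+u$ solve the restricted problem with probability tending to one, with $u=o_p(1)$, and evaluate $G$ and $\lambda$ at $\tilde f$. For all $i\in\J^c$ and $\delta>0$, there is a deterministic bounded operator $Q:\F_\J\to\F_i$, independent of $n$, such that
\[
\limsup_n\ \P\Big(\big\|G_i-\lambda\z_i-(\xi_i-Q\xi_\J)\big\|>\delta(\lambda+n^{-1/2})\Big)\leqslant\delta .
\]
In particular, if $n^{1/2}\lambda\to\infty$ in probability, then $G_i/\lambda\to\z_i$ in probability.
\end{proposition}

\subsection{Small Regularization Parameters}

Theorem~12 of \citet{bach} asserts the converse without (\textbf{A4}). The following proposition, proved in Appendix~\ref{app:example}, refutes that statement.

\begin{proposition}
\label{prop:example}
Let $q=2$, $\F_1=\ell^2$, $\F_2=\rb$ and $d_1=d_2=1$. There are a distribution satisfying \textup{(\textbf{A1--3})} and assumptions \textup{(A4--7)} of \citet{bach}, with $\J=\{1\}$, and a data-dependent sequence $\mu_n>0$, such that $\|\hat f-\f\|\to0$ in probability and $\P(J(\hat f)=\J)\to1$, while condition~\eqref{eq:weak} fails.
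\end{proposition}

In this example, the noise is uncorrelated with some coordinates of $X_1$ only because of large values that are too rare to appear in the sample. For very small $\mu_n$, the resulting bias changes the sign of $G_2$. Hence $G_2$ vanishes somewhere on the regularization path, and there the second group is not selected.

\section{Conclusion}

Truncating the regression operator at a fixed rank reduces the consistency of multiple kernel learning to the finite dimensional computation and one moment bound. The sufficient condition holds in its original generality, and so does the necessary condition in finite dimension. In infinite dimension, the necessary condition requires a restriction. Our counterexample uses an unbounded kernel, a misspecified model and a data-dependent parameter; we have not determined whether (\textbf{A4}) can be dropped when one of these is excluded.

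\appendix

\section{Proof of Proposition~\ref{prop:opt}}
\label{app:opt}

The subdifferential of $\Omega^q/q$ at $f$ is $\Omega(f)^{q-1}\partial\Omega(f)$, and that of a Hilbert norm at $f_j$ is $\{f_j/\|f_j\|\}$ if $f_j\ne0$ and the unit ball otherwise. This gives Eq.~\eqref{eq:opt}. If $\mu_n>0$, the objective is convex, continuous and coercive, so it attains its minimum on any closed subspace. The loss is strictly convex in the fitted values, so all solutions share these values. They therefore share $G$, the loss, the penalty and $\lambda$. Since $f_i\neq0$ forces $\|G_i\|=\lambda d_i$, the last claim follows. \qed

\section{Proofs of the Consistency Results}
\label{app:proofs}

\subsection{Lemmas for Infinite Dimensional Groups}

This subsection is needed only when $\F_\J$ has infinite dimension, which we assume here. All vectors and operators are restricted to $\F_\J$, and we drop the subscript $\J$. The spaces are complexified, and $T$ denotes a deterministic Hilbert-Schmidt operator from $\F_\J$ to a Hilbert space.

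\begin{lemma}
\label{lem:inverse}
Assume \textup{(\textbf{A1--2})}. Let $\tau=\beta n^{-1/2}$ with $\beta>0$, let $K=\Diag(\kappa_j)$ with $\kappa_j\in\mathbb{C}$, $\re\kappa_j\geqslant\tau$, and let $R=(S+K)^{-1}$. Then
\begin{equation}
\label{eq:inverse}
\|R\|\leqslant1/\tau,\qquad\|DRD\|\leqslant\theta:=c_0^{-1}\big(1+\|S-\Sigma\|/\tau\big).
\end{equation}
If $K$ is deterministic, then $\E\|TDR\xi\|\leqslant c\,n^{-1/2}\|T\|_\HS$, where $c$ depends only on $\beta$ and the law of $(X,Y)$.
\end{lemma}

\begin{proof}
We have $\re\langle v,(S+K)v\rangle\geqslant\langle v,Sv\rangle+\tau\|v\|^2$ for all $v$. Thus $R$ exists, $\|R\|\leqslant1/\tau$, and
\[
\|Dv\|^2\leqslant c_0^{-1}\langle v,\Sigma v\rangle\leqslant\theta\re\langle v,(S+K)v\rangle .
\]
For $v=RDy$, the right side is at most $\theta\|Dv\|\|y\|$, which proves Eq.~\eqref{eq:inverse}.

Now let $\|T\|_\HS=1$ and $A=TDR$; the constant $c$ may change from line to line. Define $A^{(k)}$ and $A^{(12)}$ like $A$, after deleting from the sum $S$ the term $k$, or the terms $1$ and $2$. Eq.~\eqref{eq:inverse} applies to these sums as well, each time with $\E\theta^2\leqslant c$. If $A'$ is $A^{(1)}$ or $A^{(12)}$, it is independent of the first observation, and so
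\begin{equation}
\label{eq:fresh}
\E\,\varepsilon_1^2\|A'x_1\|^2\leqslant\sigma_{\max}^2\,\E\tr(A'DCDA'^*)\leqslant\sigma_{\max}^2\|C\|\,\E\|A'D\|_\HS^2\leqslant c .
\end{equation}
The identity $B^{-1}-B'^{-1}=B^{-1}(B'-B)B'^{-1}$ gives
\begin{equation}
\label{eq:delete}
\|A-A^{(1)}\|\leqslant\frac{\|A^{(1)}x_1\|\,\|x_1\|}{n\tau},\qquad
\|A^{(2)}-A^{(12)}\|\leqslant\frac{\|A^{(12)}x_1\|\,\|x_1\|}{n\tau},
\end{equation}
and likewise with the indices permuted.

Let $\eta_k=\varepsilon_kA^{(k)}x_k$ and $\bar\eta=\frac1n\sum_k\eta_k$. By Eqs.~\eqref{eq:fresh}--\eqref{eq:delete} and the Cauchy-Schwarz inequality,
\[
\E\|A\xi-\bar\eta\|\leqslant(n\tau)^{-1}\,\E\big(|\varepsilon_1|\,\|A^{(1)}x_1\|\,\|x_1\|^2\big)\leqslant c\,n^{-1/2}.
\]
Moreover, $\E\|\bar\eta\|^2\leqslant c/n+|\E\langle\eta_1,\eta_2\rangle|$. As $\E\varepsilon X=0$, a term that is linear in $\varepsilon_kx_k$ and does not otherwise involve observation $k$ has mean zero. Therefore
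\[
|\E\langle\eta_1,\eta_2\rangle|
=\big|\E\big\langle\varepsilon_1(A^{(1)}-A^{(12)})x_1,\ \varepsilon_2(A^{(2)}-A^{(12)})x_2\big\rangle\big|
\leqslant(n\tau)^{-2}\,\E\,U_1U_2,
\]
where $U_k=|\varepsilon_k|\,\|A^{(12)}x_k\|\,\|x_k\|^2$. Given $A^{(12)}$, the variables $U_1$ and $U_2$ are i.i.d., so the Cauchy-Schwarz inequality gives $\E\,U_1U_2\leqslant\E\|X\|^4\cdot\E\,\varepsilon_1^2\|A^{(12)}x_1\|^2\leqslant c$. Hence $\E\|\bar\eta\|^2\leqslant c/n$.
\end{proof}

\begin{lemma}
\label{lem:tail}
Under the hypotheses of Proposition~\ref{prop:expansion}, for each $\delta>0$ there is $M$ such that, for all $T$,
\[
\limsup_n\ \P\big(\|TDu\|>M\lambda\|T\|_\HS\big)\leqslant\delta .
\]
\end{lemma}

\begin{proof}
Since $\tilde f\to\f$, the entries of $W=\Diag(d_j/\|\tilde f_j\|)$ lie in a fixed interval $[w_-,w_+]\subset(0,\infty)$ with probability tending to one. By (\textbf{A4}), there is $\alpha>0$ such that $\lambda\geqslant\alpha n^{-1/2}$ with probability at least $1-\delta/2-o(1)$. We work on these events, and use Lemma~\ref{lem:inverse} with $\beta=\alpha w_-/2$. The optimality condition $G=\lambda W\tilde f$ and Eq.~\eqref{eq:gradient} give, with $R=(S+\lambda W)^{-1}$,
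\[
TDu=TDR\xi+TDRr-\lambda\,T(DRD)W\g .
\]
By Eq.~\eqref{eq:inverse}, $\|Rr\|=O_p(n^{-1/2})$ and $\|DRD\|=O_p(1)$. The last two terms thus have norm at most $\lambda\|T\|_\HS\,O_p(1)$, where the last factor does not depend on $T$.

In the first term, $\lambda W$ is random. However, $H(\kappa)=TD(S+\Diag(\kappa_j))^{-1}\xi$ is holomorphic where all $\re\kappa_j>0$. Let $\Gamma$ be the circle with diameter $[w_-/2,3w_+]$, and let $H_s$ be the supremum of $\|H\|$ on $[sw_-,2sw_+]^\J$. By Cauchy's formula in each variable, $H_s$ is at most a constant, independent of $s$, times the average of $\|H\|$ on $(s\Gamma)^\J$. Lemma~\ref{lem:inverse} then gives $\E H_s\leqslant c\,n^{-1/2}\|T\|_\HS$ for all $s\geqslant\alpha n^{-1/2}$. One of the values $s=2^\ell\alpha n^{-1/2}$, $\ell=0,1,\dots$, satisfies $s\leqslant\lambda<2s$. Summing over these values,
\[
\frac{\|TDR\xi\|}{\lambda}\leqslant\sum_s\frac{H_s}{s},\qquad\text{and}\qquad\E\sum_s\frac{H_s}{s}\leqslant\frac{2c}{\alpha}\|T\|_\HS .
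\]
Markov's inequality completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:expansion}}
\label{app:expansion}

The operator $V=D_iC_{i\J}C_{\J\J}^{-1}$ is Hilbert-Schmidt. It vanishes on $\ker D_\J$, where $C_{\J\J}$ is the identity and $C_{i\J}$ is zero. Let $\Pi$ be the orthogonal projection on finitely many eigenvectors of $D_\J$ with nonzero eigenvalues, and let
\[
Q=VD_\J^{-1}\Pi,\qquad\Delta=V-QD_\J=V(I-\Pi).
\]
By taking enough eigenvectors, we can make $\|\Delta\|_\HS$ arbitrarily small, and zero if $\F_\J$ has finite dimension. Note that $\Sigma_{i\J}-Q\Sigma_{\J\J}=\Delta C_{\J\J}D_\J$ and $QD_\J\gamma=\z_i-\Delta\gamma$.

Since $u=o_p(1)$, Eq.~\eqref{eq:gradient} gives $G=\xi-\Sigma u+o_p(n^{-1/2})$, and Eq.~\eqref{eq:opt} gives $G_\J=\lambda(D_\J\gamma+o_p(1))$. Write $G_i=(G_i-QG_\J)+QG_\J$, and use the first relation in the first term and the second relation in the second. As $u_{\J^c}=0$ with probability tending to one, we get, for fixed $Q$,
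\[
G_i-\lambda\z_i-(\xi_i-Q\xi_\J)=-\lambda\Delta\gamma-\Delta C_{\J\J}D_\J u_\J+(\lambda+n^{-1/2})\,o_p(1).
\]
In finite dimension we take $\Delta=0$. Otherwise, we take $M$ from Lemma~\ref{lem:tail}, choose $\Pi$ so that $\|\Delta\|_\HS(\|\gamma\|+M\|C\|)\leqslant\delta/2$, and apply the lemma to $T=\Delta C_{\J\J}$. The last statement of the proposition follows because $\xi_i-Q\xi_\J=O_p(n^{-1/2})$ and $\delta$ is arbitrary. \qed

\subsection{Proof of Theorem~\ref{theo:sufficient}}
\label{app:sufficient}

We first prove convergence in norm, which does not use condition~\eqref{eq:strict}.

\begin{lemma}
\label{lem:norm}
Assume \textup{(\textbf{A1--3})}, $\mu_n\to0$ and $n^{1/2}\mu_n\to\infty$. If $f=\f+u$ solves the full or the restricted problem, then $u=o_p(1)$.
\end{lemma}

\begin{proof}
Let $\hat\Sigma=S-\bar x\otimes\bar x\succcurlyeq0$. The objective is no larger at $f$ than at $\f$, that is,
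\[
\frac{\langle u,\hat\Sigma u\rangle}{2\mu_n}+\frac{\Omega(f)^q-\Omega(\f)^q}{q}\leqslant\frac{\langle u,\xi-\bar\varepsilon\bar x\rangle}{\mu_n}\leqslant o_p(1)\|u\| .
\]
As $\Omega$ is equivalent to the norm of $\F$, this gives first $u=O_p(1)$, and then both $\Omega(f)\leqslant\Omega(\f)+o_p(1)$ and $\langle u,\hat\Sigma u\rangle=o_p(1)$. Hence $c_0\|Du\|^2\leqslant\langle u,\Sigma u\rangle=o_p(1)$, and $\langle\f_j,u_j\rangle=\langle\g_j,D_ju_j\rangle=o_p(1)$ for each $j$. Consequently,
\[
\sum_jd_j\big(\|\f_j\|^2+\|u_j\|^2\big)^{1/2}=\Omega(f)+o_p(1)\leqslant\sum_jd_j\|\f_j\|+o_p(1),
\]
which forces $u_j=o_p(1)$ for each $j$.
\end{proof}

Let $\tilde f$ solve the restricted problem. By Lemma~\ref{lem:norm}, $\tilde f\to\f$ and $\lambda/\mu_n\to\Omega(\f)^{q-1}>0$ in probability. By Proposition~\ref{prop:expansion}, $G_i/\lambda\to\z_i$ for each $i\in\J^c$. Condition~\eqref{eq:strict} thus implies that, with probability tending to one, $\|G_i\|<\lambda d_i$ for all $i\in\J^c$. On this event, by Proposition~\ref{prop:opt}, $\tilde f$ solves the full problem and every solution vanishes on $\J^c$. Finally, $\hat f\to\f$ by Lemma~\ref{lem:norm}, so $\hat f_j\neq0$ for all $j\in\J$ with probability tending to one. \qed

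\subsection{Proof of Theorem~\ref{theo:necessary}}
\label{app:necessary}

Suppose that $\|\z_i\|>d_i$ for some $i\in\J^c$. Let $a=\z_i/\|\z_i\|$ and $0<\delta<\|\z_i\|-d_i$. Proposition~\ref{prop:expansion} applies to $\tilde f=\hat f$ and provides $Q$. Let $h\in\F$ have blocks $h_i=a$, $h_\J=-Q^*a$, and zero elsewhere. With probability at least $1-\delta-o(1)$,
\[
\lambda d_i\geqslant\langle a,G_i\rangle\geqslant\lambda\|\z_i\|+\langle h,\xi\rangle-\delta(\lambda+n^{-1/2}),
\]
and hence $n^{1/2}\langle h,\xi\rangle\leqslant\delta$. By the central limit theorem, $n^{1/2}\langle h,\xi\rangle$ has a centered normal limit with variance
\[
\E\,\varepsilon^2\langle h,X\rangle^2\geqslant\sigma_{\min}^2\langle h,\Sigma h\rangle\geqslant\sigma_{\min}^2c_0\|D_ia\|^2=:\sigma_0^2 .
\]
The number $\sigma_0$ does not depend on $\delta$, and it is positive because $a$ is a nonzero vector in the range of $D_i$. Thus $1-\delta\leqslant\Phi(\delta/\sigma_0)$, where $\Phi$ is the standard normal distribution function. Letting $\delta\to0$ gives $1\leqslant1/2$, a contradiction. \qed

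\section{Proof of Proposition~\ref{prop:example}}
\label{app:example}

\paragraph{The distribution}
Index an orthonormal basis $(e_t)$ of $\ell^2$ by $t\in\{1/4,1/8,1/16,\dots\}$, and let $\zeta$ be a uniform random sign. Draw
\[
(X_1,X_2,\varepsilon)=
\begin{cases}
(t^6e_t,\ 1,\ t^7+\zeta)&\text{with probability $t$, for each $t$ (common values),}\\
(t^{-4}e_t,\ 0,\ -1)&\text{with probability $t^{18}$, for each $t$ (rare values),}\\
(0,\ 1,\ -1)&\text{with probability }\sum_tt^8,\\
(0,\ 0,\ 1)&\text{otherwise,}
\end{cases}
\]
and multiply the triple by another independent uniform sign. Let $\f=(e_{1/4},0)$ and $Y=\langle\f,X\rangle+\varepsilon$.

All variables are centered, $\E\varepsilon X=0$, $1\leqslant\E(\varepsilon^2|X)\leqslant2$ and $\E\|X_1\|^4=\sum_t(t^{25}+t^2)<\infty$. The operator $C_{12}$ has rank one. Its norm is less than one because $\P(X_1=0,X_2\neq0)>0$, so $C$ is invertible. The operator $\Sigma_{11}$ is diagonal with entries $t^{13}+t^{10}$, which gives (\textbf{A3}). Thus all the assumptions hold, with linear kernels. Since $\Sigma_{21}e_t=t^7$, we have $\z_2=64/(1+1/64)>1$, and condition~\eqref{eq:weak} fails.

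\paragraph{The restricted path}
Let $\mu$ range between $\mu_-=n^{-13/17}$ and $\mu_+=n^{-1/4}$. The restricted problem is ridge regression on $X_1$. By Eq.~\eqref{eq:gradient}, its unique solution $\f_1+u$ satisfies
\begin{equation}
\label{eq:ridge}
u=v+(S_{11}+\mu I)^{-1}r_1-\mu(S_{11}+\mu I)^{-1}\f_1,\qquad v=(S_{11}+\mu I)^{-1}\xi_1 .
\end{equation}
Let $B_t$ and $N_t$ count the common and rare observations of index $t$, and let $Z_t$ be the sum of the signs $\zeta$ of the common ones. As $S_{11}$ is diagonal, the coordinates of $v$ are
\begin{equation}
\label{eq:coordinates}
v_t=\frac{t^{13}B_t-t^{-4}N_t+t^6Z_t}{t^{12}B_t+t^{-8}N_t+n\mu}.
\end{equation}

We claim that $\sup_\mu\|u\|=o_p(1)$. The norm of $v$ is largest at $\mu_-$. There, the part of $v_t$ without $Z_t$ is bounded by $2t$, and tends to zero for each $t$ by the law of large numbers, so it tends to zero in $\ell^2$. Given the counts, the part with $Z_t$ has second moment at most $1_{B_t\geqslant1}/(n\mu_-)$. Its expected squared norm is therefore at most $\sum_t\min(1,nt)/(n\mu_-)=O(n^{-4/17}\log n)$. Uniformly in $\mu$, the second term of Eq.~\eqref{eq:ridge} has norm $O_p(n^{-4/17})(1+\|u\|)$. The third has norm $O_p(\mu)$, because $\f_1$ is an eigenvector of $S_{11}$ whose eigenvalue has a positive limit. This proves the claim.

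\paragraph{Change of sign}
At $\mu_+$, Proposition~\ref{prop:expansion} gives $G_2/\lambda\to\z_2$, so $G_2>0$ with probability tending to one.

Now take $\mu=\mu_-$. Since $|X_2|\leqslant1$, we have $|S_{21}w|^2\leqslant\langle w,S_{11}w\rangle$ for all $w$, and so $|S_{21}(S_{11}+\mu I)^{-1}r_1|\leqslant\mu^{-1/2}\|r_1\|=o_p(n^{-1/2})$. Eqs.~\eqref{eq:gradient} and~\eqref{eq:ridge} then give
\begin{equation}
\label{eq:sign}
G_2=-S_{21}v+O_p(n^{-1/2})=-\sum_tt^7v_t+O_p(n^{-1/2}).
\end{equation}
We first bound the negative parts $v_t^-$. The numerator $L_t$ in Eq.~\eqref{eq:coordinates} is a sum of $n$ centered i.i.d.\ terms, with $\E L_t^2\leqslant2nt^{10}$; also $\E Z_t^2=nt$. Distinguishing whether or not $N_t=0$, we get
\[
v_t^-\leqslant\frac{|Z_t|}{t^6B_t}1_{B_t\geqslant1}+\frac{t^8|L_t|}{N_t}1_{N_t\geqslant1}.
\]
A binomial variable $N$ with parameters $(n,p)$ satisfies $\E(N^{-2}1_{N\geqslant1})\leqslant\E\frac6{(N+1)(N+2)}\leqslant6/(np)^2$. By the Cauchy-Schwarz inequality, $\E v_t^-\leqslant4n^{-1/2}(t^{-13/2}+t^{-5})$, and hence $\sum_tt^7v_t^-=O_p(n^{-1/2})$.

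Next, for large $n$, take the index $t$ with $n^{-1/17}\leqslant t<2n^{-1/17}$. Then $\P(N_t\geqslant1)\leqslant nt^{18}\to0$, $B_t=nt(1+o_p(1))$, $t^6Z_t=o_p(nt^{14})$ and $\mu_-\leqslant t^{13}$. So $v_t\geqslant t/3$ with probability tending to one. Eq.~\eqref{eq:sign} now gives $G_2\leqslant-\frac13n^{-8/17}+O_p(n^{-1/2})$, which is negative with probability tending to one.

Since $G_2$ is continuous in $\mu$, it has a zero in $[\mu_-,\mu_+]$ with probability tending to one. Let $\mu_n$ be the smallest zero, or $\mu_+$ if there is none. With probability tending to one, $|G_2|=0<\lambda d_2$ at $\mu_n$, and by Proposition~\ref{prop:opt} the restricted solution is then the only solution of problem~\eqref{eq:problem}. Together with $\sup_\mu\|u\|=o_p(1)$, this proves the proposition. \qed

\end{document}
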